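# Almost everywhere order-Lipschitzian properties of Lipschitz mappings, with applications to stability of efficient points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y$ be a Banach space ordered by a closed convex pointed cone. For reflexive $Y$ we prove that every Lipschitz mapping $\mathbb R^m\to Y$ is order-Lipschitz at almost every point if and only if two conditions hold: a maximal inequality, and a bound of order $N^{1/p}$, with $p>m$, for majorants of $N$ unit vectors. Otherwise some Lipschitz mapping is order-Lipschitz at no point. With one further condition, the characterization holds for all Banach lattices. For infinite-dimensional $L^p$ spaces and Schatten classes, $1\le p<\infty$, the criterion is $p>m$. Under these conditions we treat Lipschitz multifunctions with values of bounded finite dimension, and we obtain order stability of their efficient points. For polytopes no containment property is needed.

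**Keywords:** vector optimization, stability, order-Lipschitz continuity, Hardy–Littlewood property.

## 1. Introduction

The natural ordering cones of many function spaces have empty interior. To study stability of efficient points for such cones, Bednarczuk (2003) introduced order-Lipschitzian properties of multifunctions, in which order intervals take the place of balls. Related notions for functions appear in Papageorgiou (1983) and Reiland (1992). Her stability theorems assume that the data are order-Lipschitz at the reference parameter. Perturbation analysis, however, usually delivers estimates in norm, and for normal cones the order property is stronger. The range of the theory therefore depends on how much stronger it is.

We answer this question for parameters in $\mathbb R^m$, when the ordered space is reflexive or is a Banach lattice. Theorem 4.1 gives a dichotomy: either every Lipschitz mapping is order-Lipschitz almost everywhere, or some Lipschitz mapping is order-Lipschitz nowhere. It also determines exactly which case occurs. A Banach lattice belongs to the first case if and only if

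- it has the Hardy–Littlewood property,
- it is $p$-convex for some $p>m$, and
- its norm bounded increasing sequences are order bounded.

The number of parameters is thus decisive. In $L^2(0,1)$, for example, the first case occurs for one parameter and the second for two.

Theorems 3.1 and 3.2 extend the positive result to two classes of multifunctions: convex-valued ones that are Lipschitz in an order distance, in reflexive spaces, and Lipschitz ones with values of bounded finite dimension. Theorems 5.1 and 5.2 apply the latter extension to efficient points.

The closest earlier work belongs to harmonic analysis. The Hardy–Littlewood property of Banach lattices is due to García-Cuerva, Macías and Torrea (1993). Its martingale aspects are studied by Martínez and Torrea (2000). Hänninen and Lorist (2019) showed that the convexity index governs sparse domination of the lattice maximal operator. For functions with values in $L^p$, the positive half of our result also follows from Morrey's inequality, the maximal theorem and Fubini's theorem, as in the differentiability theorem of Calderón (1951). For $m\ge2$ that argument uses maximal functions of powers of the gradient, which our hypotheses do not provide. Lemma 3.1 replaces it, and needs no lattice structure. We know of no earlier form of the characterization.

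In what follows $Y\ne\{0\}$ is a real Banach space with closed unit ball $B_Y$, ordered by a closed convex pointed cone $\mathcal K$. For $\ell\in\mathcal K$, the interval $[-\ell,\ell]=(-\ell+\mathcal K)\cap(\ell-\mathcal K)$ is closed and absolutely convex. The space $\mathbb R^m$ has the maximum norm and unit vectors $e_1,\dots,e_m$. Lebesgue measure is denoted by $|\cdot|$, and $g_P$ is the average of a function $g$ over a set $P$.

## 2. Order-Lipschitzian properties and majorization conditions

For $A,A'\subset Y$ and $\ell\in\mathcal K$ we write $A\sim_\ell A'$ if $A\subset A'+[-\ell,\ell]$ and $A'\subset A+[-\ell,\ell]$. The elements $\ell$ add up when such relations are composed, and also when Minkowski sums are taken.

**Definition 2.1** (Bednarczuk, 2003). A multifunction $\Gamma:\mathbb R^m\rightrightarrows Y$ is *locally upper order-Lipschitz* at $u_0$ if, for some $\ell\in\mathcal K$ and all $u$ near $u_0$,
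$$\Gamma(u)\subset\Gamma(u_0)+\|u-u_0\|[-\ell,\ell].$$
It is *locally lower order-Lipschitz* at $u_0$ if this holds with $\Gamma(u)$ and $\Gamma(u_0)$ interchanged.

We call $\Gamma$ *order-Lipschitz at* $u_0$ if it has both properties. For single-valued mappings the two coincide. We call $\Gamma$ *Lipschitz* if $\Gamma(u)\subset\Gamma(v)+L\|u-v\|B_Y$ for some $L$ and all $u,v$.

A *majorant* of $S\subset Y$ is an $\ell\in\mathcal K$ with $S\subset[-\ell,\ell]$. Put
$$\omega(S)=\inf\{\|\ell\|\mid \ell\text{ is a majorant of }S\},\qquad a(N)=\sup_{y_1,\dots,y_N\in B_Y}\omega(y_1,\dots,y_N),$$
where $\inf\emptyset=\infty$. Both $\omega(S\cup T)$ and $\omega(S+T)$ are at most $\omega(S)+\omega(T)$.

If $\mathcal K$ is generating, that is, $Y=\mathcal K-\mathcal K$, then $\kappa:=a(1)$ is finite by the Krein–Šmulian theorem. In this case $\omega(y_1,\dots,y_N)$ is a continuous norm on $Y^N$, since $\mathcal K$ is closed and pointed. Majorizing first within groups gives
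$$a(NN')\le a(N)a(N').\tag{1}$$
In particular $\kappa\ge1$.

A *step function* is a function $g:[0,1)\to Y$ that is constant on the dyadic intervals of some generation. Its maximal function is
$$g^\sharp(t)=\omega\big(\{g_I\mid I\text{ dyadic},\ t\in I\subset[0,1)\}\big).$$

**Definition 2.2.** We consider the following conditions.

- $(HL)$ There is $C$ such that $\|g^\sharp\|_{L^2}\le C\|g\|_{L^2}$ for all step functions $g$.
- $(G_m)$ $a(N)<N^{1/m}$ for some $N$.
- $(B)$ Every sequence $(y_n)$ with $\sup_n\omega(y_1,\dots,y_n)<\infty$ has a majorant.

Condition $(G_m)$ forces $\mathcal K$ to be generating. By (1), it is equivalent to
$$a(N)\le CN^{1/p}\quad\text{for some }C,\text{ some }p\in(m,\infty)\text{ and all }N.\tag{2}$$
Condition $(B)$ holds in every reflexive space: take a weak cluster point of majorants of the initial segments.

**Remark 1.** In a Banach lattice, $\omega(y_1,\dots,y_N)=\||y_1|\vee\dots\vee|y_N|\|$. Hence $(HL)$ is the usual Hardy–Littlewood property (Hänninen and Lorist, 2019, Definition 2.1), and $(B)$ says that norm bounded increasing sequences are order bounded.

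Moreover, $(G_m)$ holds exactly when the lattice is $p$-convex for some $p>m$. Indeed, $p$-convexity gives (2). Conversely, assume (2), and let $m<s<p$ and $\sum\|y_i\|^s\le1$. At most $2^{(k+1)s}$ of the norms lie in $(2^{-k-1},2^{-k}]$, so $\omega(y_1,\dots,y_N)\le C\sum_{k\ge0}2^{-k}2^{(k+1)s/p}<\infty$. This is an upper $s$-estimate, which implies $r$-convexity for $1<r<s$ (Lindenstrauss and Tzafriri, 1979, Theorem 1.f.7).

The next proposition is an instance of the good-$\lambda$ method of Burkholder (1973).

**Proposition 2.1.** *Let $\mathcal K$ be generating. The following are equivalent:*

*(i) $(HL)$ holds;*

*(ii) there are $R>0$ and $\varepsilon\in(0,1)$ such that $|\{g^\sharp\le R\}|\ge\varepsilon$ for every $B_Y$-valued step function $g$;*

*(iii) for each $q\in(1,\infty)$ there is $H_q$ such that $\|g^\sharp\|_{L^q}\le H_q\|g\|_{L^q}$ for all step functions $g$.*

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Chebyshev's inequality. Assume (ii).

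For $\lambda>0$, the set $\{g^\sharp>\lambda\}$ is the disjoint union of the maximal dyadic intervals $I$ for which $\omega(\{g_J\mid J\supset I\})>\lambda$. On such an interval,
$$g^\sharp\le\lambda+(g|_I)^\sharp,\tag{3}$$
where $(g|_I)^\sharp$ is formed from the dyadic subintervals of $I$. If $g$ is $B_Y$-valued, then (ii) and (3) give $|\{g^\sharp>\lambda+R\}|\le(1-\varepsilon)|\{g^\sharp>\lambda\}|$. Consequently,
$$|\{g^\sharp>kR\}|\le(1-\varepsilon)^k,\qquad k=1,2,\dots\tag{4}$$

For general $g$, let $G$ be the scalar dyadic maximal function of $\|g\|$, and put $\delta=1/(2kR)$. Consider an interval $I$ as above that meets $\{G\le\delta\lambda\}$. On each maximal dyadic $J\subset I$ with $\|g\|_J>\delta\lambda$, replace $g$ by $g_J$. The new function is bounded by $2\delta\lambda$ on $I$, and $(g|_I)^\sharp$ is unchanged on $\{G\le\delta\lambda\}$. By (3) and (4),
$$|\{g^\sharp>2\lambda,\ G\le\delta\lambda\}|\le(1-\varepsilon)^k|\{g^\sharp>\lambda\}|.$$
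Integration gives
$$2^{-q}\|g^\sharp\|_{L^q}^q\le(1-\varepsilon)^k\|g^\sharp\|_{L^q}^q+\delta^{-q}\|G\|_{L^q}^q.$$
Choose $k$ with $(1-\varepsilon)^k<2^{-q}$ and apply Doob's inequality to $G$. ■

## 3. Order-Lipschitz continuity at almost every parameter

In this section we assume $(HL)$ and $(G_m)$. We fix $p$ as in (2), and $q<\infty$ such that $m/p+m/q<1$.

The first lemma controls averages over small cubes that need not contain the given point. We split the generations into residue classes, as Figiel (1988) did for translations of the Haar system. We then pair cubes, in the spirit of the exchange argument used in decoupling (McConnell, 1989).

**Lemma 3.1.** *Let $Q_0$ be a half-open unit cube, and let $g:Q_0\to\mathcal K$ be constant on its dyadic cubes of generation $n\ge1$. There is $w:Q_0\to\mathcal K$, constant on the same cubes, with $\|w\|_{L^q}\le C\|g\|_{L^q}$ and*
$$\sum_{i=0}^{k}2^{-i}g_{P_i}\le w(u)\tag{5}$$
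*whenever $P_0\supset\dots\supset P_k$ are dyadic cubes of consecutive generations less than $n$ and $u\in P_0$. The constant $C$ does not depend on $n$ or $g$.*

*Proof.* Let $\mathcal D_j$ be the partition of $Q_0$ into cubes of generation $j$. Fix $1\le k\le n$. In each dyadic cube $Q$, label its $2^{km}$ descendants of order $k$ by the elements of the group $\Lambda=(\mathbb Z/2\mathbb Z)^{km}$.

For $\tau\in\Lambda$ and $j+k\le n$, form $\mathcal D_j^\tau$ from $\mathcal D_{j+k}$ by merging, inside each $Q\in\mathcal D_j$, the cubes labelled $\alpha$ and $\alpha+\tau$. For $0\le r<k$, each partition in the sequence
$$\mathcal D_0,\ \mathcal D_r,\ \mathcal D_r^\tau,\ \mathcal D_{r+k},\ \mathcal D_{r+k}^\tau,\ \dots,\ \mathcal D_n$$
refines the preceding one. The atoms of each partition have equal measure, which is a power of $2$. After inserting intermediate partitions we obtain a filtration isomorphic to the dyadic filtration of $[0,1)$ up to generation $mn$.

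Let $\ell_{r,\tau}(u)$ be a majorant, with norm at most twice the infimum, of the averages of $g$ over the atoms containing $u$. Here and below, choices are made constant on the cubes of $\mathcal D_n$. By Proposition 2.1,
$$\|\ell_{r,\tau}\|_{L^q}\le2H_q\|g\|_{L^q}.$$
There are $N_k=k2^{km}$ pairs $(r,\tau)$. Choose a majorant $w_k(u)$ of the vectors $2\ell_{r,\tau}(u)$ with norm at most $4a(N_k)\max_{r,\tau}\|\ell_{r,\tau}(u)\|$. By (2),
$$\|w_k\|_{L^q}\le C'N_k^{1/p+1/q}\|g\|_{L^q}.\tag{6}$$

Let $u\in Q\in\mathcal D_j$ with $j+k\le n$, and let $P$ be any descendant of $Q$ of order $k$. Let $P'$ be the descendant of the same order that contains $u$. Take for $\tau$ the difference of their labels, and $r\equiv j\pmod k$. Then $P\cup P'$ is an atom of $\mathcal D_j^\tau$ containing $u$. Since $g\ge0$,
$$g_P\le2g_{P\cup P'}\le2\ell_{r,\tau}(u)\le w_k(u).$$

In the situation of (5), $g_{P_i}$ is the mean of the averages over the children of $P_i$, so $g_{P_i}\le w_{i+1}(u)$. Thus $w=\sum_{k=1}^n2^{1-k}w_k$ satisfies (5). The norm estimate follows from (6), because $m/p+m/q<1$. ■

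We now consider multifunctions with the following property:
$$\text{for all }u,v\text{ there is }\ell\in\mathcal K\text{ with }\|\ell\|\le L\|u-v\|\text{ and }\Gamma(u)\sim_\ell\Gamma(v).\tag{7}$$
The element $\ell$ may depend arbitrarily on the pair $(u,v)$. Every single-valued Lipschitz mapping satisfies (7).

Put $W=(1/3,2/3)^m$. Countably many translates of $W$ cover $\mathbb R^m$, so it suffices to prove the almost everywhere statements below on $W$.

**Proposition 3.1.** *Let $\Gamma$ have nonempty convex values and satisfy (7). There is $D\in L^q(W)$ with the following property. For $u_0\in W$, $\gamma>D(u_0)$ and finite $F\subset W$, there is $\ell\in\mathcal K$ with $\|\ell\|\le\gamma$ and*
$$\Gamma(v)\sim_{\|v-u_0\|\ell}\Gamma(u_0)\quad\text{for all }v\in F.\tag{8}$$
*If $\Gamma=f$ is single-valued and almost everywhere Fréchet differentiable, one can arrange that $\|D\|_{L^q(W)}\le C\|f'\|_{L^q([0,2]^m)}$, with $C$ independent of $f$.*

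*Proof.* Fix $t\in\{0,1/3\}^m$ and $n\ge1$, and put $Q^t=t+[0,1)^m$ and $h=2^{-n}$. For each dyadic cube $R\subset Q^t$ of generation $n$, with centre $x_R$, choose $\ell_{R,i}\in\mathcal K$ such that
$$\|\ell_{R,i}\|\le L,\qquad\Gamma(x_R)\sim_{h\ell_{R,i}}\Gamma(x_R+he_i).$$
Define $g=g_{t,n}=\sum_i\ell_{R,i}$ on $R$, and let $w_{t,n}$ be given by Lemma 3.1. For a dyadic cube $P$ of generation at most $n$, let $\Gamma_P$ be the Minkowski average of the sets $\Gamma(x_R)$, $R\subset P$.

Let $P$ have side $s>h$, and let $P'$ and $P''=P'+(s/2)e_i$ be two of its children. Join each $x_R\in P'$ to $x_R+(s/2)e_i$ by $s/(2h)$ steps of length $h$. For each step number, the average over $R\subset P'$ of the vectors $\ell_{\cdot,i}$ used is at most $2^mg_P$. Hence
$$\Gamma_{P'}\sim_{2^{m-1}sg_P}\Gamma_{P''}.$$
Any two children are joined by at most $m$ such moves. The set $\Gamma_P$ is the average of the sets attached to the children of $P$. By convexity, $\Gamma_{P'}$ is the average of $2^m$ copies of itself. Therefore, with $c=m2^{m-1}$,
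$$\Gamma_{P'}\sim_{csg_P}\Gamma_P\quad\text{for every child }P'\text{ of }P.\tag{9}$$

Suppose that $u_0$ and $v$ lie in one dyadic cube $Q\subset Q^t$ of generation $j\le n$. Let $x(u_0)$ and $x(v)$ be the centres of their cubes of generation $n$. Apply (9) along the two chains descending from $Q$ to these cubes. By (5),
$$\Gamma(x(v))\sim_{2c2^{-j}w_{t,n}(u_0)}\Gamma(x(u_0)).\tag{10}$$

For distinct $u_0,v\in W$, let $j\ge0$ be the largest integer with $\|v-u_0\|<2^{-j}/3$. Then $2^{-j}\le6\|v-u_0\|$. The sets $2^{-j}\mathbb Z$ and $1/3+2^{-j}\mathbb Z$ are at distance $2^{-j}/3$. Choosing $t$ coordinatewise, we can therefore place $u_0$ and $v$ in one cube of generation $j$ of $Q^t$. Put
$$z_n=12c\sum_tw_{t,n},\qquad D=\liminf_n\|z_n\|\quad\text{on }W.$$
By (7) and (10), for $n\ge j$,
$$\Gamma(v)\sim_{\|v-u_0\|z_n(u_0)+k_{v,n}}\Gamma(u_0),\qquad k_{v,n}\in\mathcal K,\quad\|k_{v,n}\|\le L2^{-n}.$$
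Thus (8) holds, for large $n$, with
$$\ell=z_n(u_0)+\sum_{v\in F\setminus\{u_0\}}\frac{k_{v,n}}{\|v-u_0\|}.$$
For suitable $n$ we have $\|\ell\|\le\gamma$. Fatou's lemma gives
$$\|D\|_{L^q(W)}\le C\liminf_n\sum_t\|g_{t,n}\|_{L^q}<\infty.$$

In the single-valued case choose $\|\ell_{R,i}\|\le2\kappa\|f(x_R+he_i)-f(x_R)\|/h$. The functions $g_{t,n}$ are then uniformly bounded, and $\limsup_n\|g_{t,n}(u)\|\le2\kappa m\|f'(u)\|$ at points of differentiability. This gives the last assertion. ■

**Theorem 3.1.** *Let $Y$ be reflexive and satisfy $(HL)$ and $(G_m)$. If $\Gamma:\mathbb R^m\rightrightarrows Y$ has nonempty closed bounded convex values and satisfies (7), then $\Gamma$ is order-Lipschitz at almost every point.*

*Proof.* Let $u_0\in W$ and $D(u_0)<\gamma<\infty$. For $v\in W$ put
$$C_v=\{\ell\in\mathcal K\mid\|\ell\|\le\gamma,\ \Gamma(v)\sim_{\|v-u_0\|\ell}\Gamma(u_0)\}.$$
This set is convex because the values of $\Gamma$ are convex. It is closed because these values are weakly compact and $\mathcal K$ is weakly closed. So the sets $C_v$ are weakly compact. By Proposition 3.1 they have the finite intersection property, and hence a common element. ■

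For finite-dimensional values we need neither convexity nor reflexivity, and the conclusion is stronger.

**Theorem 3.2.** *Let $Y$ satisfy $(HL)$, $(G_m)$ and $(B)$. Let $\Gamma:\mathbb R^m\rightrightarrows Y$ be Lipschitz, with nonempty values, and assume that $\dim\operatorname{span}\Gamma(u)\le d<\infty$ for all $u$. For almost every $u_0$ there are $r>0$ and $\ell\in\mathcal K$ such that*
$$y-y_0\in\big(\|u-u_0\|+\|y-y_0\|\big)[-\ell,\ell]\tag{11}$$
*whenever $\|u-u_0\|\le r$, $y\in\Gamma(u)$ and $y_0\in\Gamma(u_0)$. In particular, $\Gamma$ is order-Lipschitz at $u_0$.*

*Proof.* Adding majorants of the vectors of an Auerbach basis shows that the unit ball of any subspace of dimension at most $2d$ has a majorant of norm at most $4d\kappa$. Apply this to $\operatorname{span}(\Gamma(u)\cup\Gamma(v))$. It follows that the convex hull $\operatorname{co}\Gamma$ satisfies (7). Let $D$ be the corresponding function, and fix $u_0\in W$ and $\gamma$ with $D(u_0)<\gamma<\infty$.

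Put $E=\operatorname{span}\Gamma(u_0)$. Since $\omega$ is a norm on the finite-dimensional space $E$, there is $k_0\in\mathcal K$ with $x\in\omega(x)[-k_0,k_0]$ for all $x\in E$. Let $S$ consist of the quotients
$$\frac{y-y_0}{\|u-u_0\|+\|y-y_0\|},\qquad u\in W,\quad y\in\Gamma(u),\quad y_0\in\Gamma(u_0),$$
with nonzero denominator.

Take finitely many elements of $S$, and let $F$ be the set of parameters involved. Let $\ell_F$ be given by Proposition 3.1. For each of the pairs $y,y_0$ there is $z\in\operatorname{co}\Gamma(u_0)$ with $y-z\in\|u-u_0\|[-\ell_F,\ell_F]$. Then $z-y_0\in E$ and
$$\omega(z-y_0)\le\gamma\|u-u_0\|+\kappa\|y-y_0\|.$$
Hence $\ell_F+(\gamma+\kappa)k_0$ is a majorant of the chosen elements. Its norm is bounded independently of the choice.

The set $S$ is separable, since it lies in the closed span of the values of $\Gamma$ at rational points. Condition $(B)$, applied to a dense sequence in $S$, gives a majorant of $S$. This is (11). ■

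In reflexive spaces Rademacher's theorem itself takes an order form.

**Corollary 3.1.** *Let $Y$ be reflexive and satisfy $(HL)$ and $(G_m)$, and let $f:\mathbb R^m\to Y$ be Lipschitz. For almost every $u_0$ there is $\ell\in\mathcal K$ such that, for each $\varepsilon>0$ and all sufficiently small $h$,*
$$f(u_0+h)-f(u_0)-f'(u_0)h\in\varepsilon\|h\|[-\ell,\ell].$$

*Proof.* Lipschitz mappings from $\mathbb R^m$ into a reflexive space are almost everywhere Fréchet differentiable (Benyamini and Lindenstrauss, 2000, Chapter 6). Cut $f$ off outside $[0,2]^m$, periodize, and take Fejér means. This gives smooth Lipschitz mappings $f_j$ with finite-dimensional ranges and $\|f'-f_j'\|_{L^q([0,2]^m)}\le4^{-j}$.

Let $D_j$ correspond to $f-f_j$ in Proposition 3.1. Then $\sum_j2^jD_j(u_0)<\infty$ for almost every $u_0\in W$. The proof of Theorem 3.1 gives a majorant $\ell_j$ of the difference quotients of $f-f_j$ at $u_0$ over $W$, with $\|\ell_j\|\le D_j(u_0)+4^{-j}$. Let $k_j$ be a majorant of the unit ball of $\operatorname{span}f_j(\mathbb R^m)$, and put
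$$\ell=\sum_j\Big(2^j\ell_j+\frac{2^{-j}k_j}{1+\|k_j\|}\Big).$$
The first-order remainder of $f-f_j$ lies in $2^{1-j}\|h\|[-\ell,\ell]$. For fixed $j$, the remainder of $f_j$ lies in $o(\|h\|)[-\ell,\ell]$. Choose first $j$ large and then $h$ small. ■

**Example 3.1.** Condition (7) in Theorem 3.1 cannot be weakened to the Lipschitz property. Let $\operatorname{int}\mathcal K=\emptyset$ and $\Gamma(u)=(1+|u_1|)B_Y$. The upper order-Lipschitz property at any point would give $(\alpha+t)B_Y\subset\alpha B_Y+t[-\ell,\ell]$ for some $\alpha,t>0$. By separation, $B_Y\subset[-\ell,\ell]$, so $\ell\in\operatorname{int}\mathcal K$, a contradiction.

## 4. Nowhere order-Lipschitz mappings and the characterization

For $f:\mathbb R^m\to Y$ put
$$\Delta(f,u,r)=\sup_H\ \omega\Big(\Big\{\frac{f(u+h)-f(u)}{\|h\|}\ \Big|\ h\in H\Big\}\Big),$$
where $H$ runs over the finite subsets of $\{0<\|h\|\le r\}$. This quantity is subadditive in $f$. If $f$ is order-Lipschitz at $u$, it is finite for small $r$.

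Suppose that finitely many points $v_j,v_j'$ lie within distance $r$ of $u$, and that $d_j>0$ satisfy $d_j\ge\|v_j-u\|+\|v_j'-u\|$. Then
$$\omega\big(\{(f(v_j)-f(v_j'))/d_j\}_j\big)\le\Delta(f,u,r).\tag{12}$$

Let $\mathcal Z$ be the complete metric space of $\mathbb Z^m$-periodic $1$-Lipschitz mappings $\mathbb R^m\to Y$, with the uniform distance. We shall use the property
$$\text{for every }R\text{ there is }g\in\mathcal Z\text{ with }\Delta(g,u,1)\ge R\text{ for all }u.\tag{13}$$

**Proposition 4.1.** *If $\mathcal K$ is generating and (13) holds, then the mappings that are order-Lipschitz at no point form a residual subset of $\mathcal Z$.*

*Proof.* Let $O_n=\{f\in\mathcal Z\mid\Delta(f,u,1/n)>n\text{ for all }u\}$. For fixed $H$, the expression defining $\Delta$ is continuous in $(f,u)$. Since $[0,1]^m$ is compact, $O_n$ is open.

Trigonometric polynomials are dense in $\mathcal Z$, by Fejér's theorem. For such a polynomial $f$, the numbers $\Delta(f,u,1)$ are bounded by a constant $C_f$. Let $0<\theta<1$, and take $g$ from (13) with $g(0)=0$ and $\theta R>n+C_f$. Then
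$$u\mapsto(1-\theta)f(u)+\theta g(nu)/n$$
belongs to $O_n$ and is within $\theta(\|f\|_\infty+1)$ of $f$. So $O_n$ is dense. No element of $\bigcap_nO_n$ is order-Lipschitz at any point. ■

For Banach lattices, the first step of the next proof could be taken from Krivine's (1976) theorem. We give a direct argument that works for every generating cone.

**Proposition 4.2.** *If $\mathcal K$ is generating and $(G_m)$ fails, then (13) holds.*

*Proof. Step 1.* Given $R>0$, we find $n=\nu^m$, with $\nu$ a positive integer, and $y_1,\dots,y_n\in B_Y$ such that
$$\omega\big(\{j^{-1/m}y_{\sigma(j)}\}_{j\le n}\big)\ge R\quad\text{for every permutation }\sigma.\tag{14}$$

If $a(N)/N^{1/m}$ is unbounded, then so is $a(\nu^m)/\nu$. It is then enough to take vectors with $\omega(y_1,\dots,y_n)\ge R\nu$.

Otherwise $N^{1/m}\le a(N)\le AN^{1/m}$ for some $A$ and all $N$. Put $c=1/(4A)$, and let $s$ be the number of pairs of positive integers $(i,j)$ with $ij\le n$. Since $s/n\to\infty$, we can fix $n=\nu^m$ such that $c(s/n)^{1/m}\ge R^2$.

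For large $N$, take $x_1,\dots,x_N\in B_Y$ with $\omega(x_1,\dots,x_N)\ge N^{1/m}/2$. Remove, as long as possible, disjoint subfamilies of $s$ vectors with $\omega<cs^{1/m}$. If $k$ subfamilies are removed, their union has
$$\omega\le a(k)cs^{1/m}\le N^{1/m}/4.$$
The remaining family $T$ therefore has $\omega(T)\ge N^{1/m}/4$. So it has at least $N^{1/m}/(4\kappa)$ members, which exceeds $n^2$ for large $N$. Any $s$ members of $T$ have $\omega\ge cs^{1/m}$.

Call an ordered $n$-tuple $(x_1',\dots,x_n')$ of members of $T$, with distinct indices, *cheap* if $\omega(\{i^{-1/m}x_i'\}_i)<R$. Select disjoint cheap tuples until $n$ have been selected or no further one exists.

If fewer than $n$ are selected, at least $n$ members of $T$ remain. No ordering of any $n$ of them is cheap, which gives (14).

Otherwise we have $n$ disjoint cheap tuples $(x_{k,1},\dots,x_{k,n})$, $k\le n$. Choose $y_k\in B_Y$ such that $Ry_k$ is a majorant of $\{i^{-1/m}x_{k,i}\}_i$. If $\ell$ is a majorant of $\{j^{-1/m}y_{\sigma(j)}\}_j$, then
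$$\pm x_{\sigma(j),i}\le R(ij)^{1/m}\ell .$$
Thus $Rn^{1/m}\ell$ is a majorant of the $s$ vectors $x_{\sigma(j),i}$ with $ij\le n$. Hence $Rn^{1/m}\|\ell\|\ge cs^{1/m}$, so $\|\ell\|\ge R$. This proves (14).

*Step 2.* Index these vectors by the classes of $\mathbb Z^m$ modulo $\nu$, and put
$$g(u)=\frac1\nu\sum_{z\in\mathbb Z^m}\max\{0,\tfrac12-\|\nu u-z\|\}\,y_z .$$
The summands are supported in nonoverlapping cubes, so $g\in\mathcal Z$.

Fix $u$. List the classes in order of their distance from $\nu u$, and let $z_1,\dots,z_n$ be nearest representatives. For $k\le\nu$ there are $k^m$ mutually incongruent integer points within distance $k/2$ of $\nu u$. Hence
$$\|z_j-\nu u\|\le\min\{j^{1/m},\nu/2\}.$$
Apply (12) with $v_j=z_j/\nu$, $v_j'=(z_j+e_1/2)/\nu$ and $d_j=3j^{1/m}/\nu$. Since $g(v_j)-g(v_j')=y_{z_j}/(2\nu)$, inequality (14) gives $\Delta(g,u,1)\ge R/6$. ■

When $(HL)$ fails, Proposition 2.1 produces maximal functions that are large outside a small set. We remove that set by using nested sets of decreasing density, a device familiar from Zahorski (1946). Signs are chosen so as to prevent cancellation.

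**Proposition 4.3.** *If $\mathcal K$ is generating and $(HL)$ fails, then (13) holds.*

*Proof.* Fix $R>0$. The sequence $a(n)$ is unbounded, for otherwise Proposition 2.1(ii) would hold. Choose $y_1,\dots,y_n\in B_Y$ with $\omega(y_1,\dots,y_n)\ge R+1$. The Hahn–Banach theorem on $(Y^n,\omega)$, followed by changes of sign in the arguments, gives linear functionals $\varphi_k$ such that
$$\sum_k|\varphi_k(y_k)|\ge R+1,\qquad\sum_k|\varphi_k(x_k)|\le\omega(x_1,\dots,x_n)\quad\text{for all }x_1,\dots,x_n\in Y.$$
In particular $\|\varphi_k\|\le\kappa$.

Put $\eta=1/(4n\kappa)$. By Proposition 2.1 there is a $B_Y$-valued step function $g$ for which $E=\{g^\sharp\le R+n\kappa\}$ has measure less than $\eta^n$. The set $E$ is a finite union of dyadic intervals.

For $1\le k\le n$, let $\mathcal I_k$ be the finite family of maximal dyadic intervals $I\subset[0,1)$ with $|E\cap I|>\eta^{n+1-k}|I|$. Let $G_k$ be their union, and put $G_{n+1}=\emptyset$. Then $G_1\supset\dots\supset G_n\supset E$. By maximality, $|E\cap I|\le2\eta^{n+1-k}|I|$ for $I\in\mathcal I_k$. For $k<n$, every interval of $\mathcal I_{k+1}$ that meets $I$ lies in $I$. It follows that
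$$|G_{k+1}\cap I|\le2\eta|I|,\qquad I\in\mathcal I_k,\quad k\le n.$$

For $I\in\mathcal I_k$ choose $s_I=\pm1$ with $|\varphi_k(g_I+s_Iy_k)|\ge|\varphi_k(y_k)|$. Define $h=s_Iy_k$ on $I\setminus G_{k+1}$, and $h=0$ outside $G_1$. Then $h^\sharp\le n\kappa$, and $\|h_I-s_Iy_k\|\le4\eta$ for $I\in\mathcal I_k$.

Put $w=g+h$. Outside $E$ we have $w^\sharp\ge g^\sharp-h^\sharp>R$. A point $t\in E$ lies in some $I_k\in\mathcal I_k$ for every $k$, so
$$w^\sharp(t)\ge\sum_k|\varphi_k(w_{I_k})|\ge R+1-4\eta\kappa n=R.$$
Thus $\|w\|\le2$ and $w^\sharp\ge R$ everywhere.

Extend $w$ periodically and put
$$f(u)=\frac14\int_0^{u_1}\big(w(t)-w_{[0,1)}\big)\,dt.$$
Then $f\in\mathcal Z$. For $u_1\in[0,1)$, apply (12) to the endpoints of the dyadic intervals containing $u_1$, keeping the other coordinates fixed. This gives $\Delta(f,u,1)\ge(R-2\kappa)/4$. By periodicity the same holds for all $u$. ■

**Proposition 4.4.** *If a Banach lattice $Y$ fails $(B)$, then some Lipschitz mapping $\mathbb R^m\to Y$ is order-Lipschitz at no point.*

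*Proof.* Take $0\le x_1\le x_2\le\dots$ in $B_Y$ with no upper bound, and put $e=\sum_n2^{-n}x_n$. By Kakutani's theorem, the ideal generated by $e$ is a vector lattice $C(T)$, with $T$ compact and $e$ the constant $1$.

For $i\ge0$ choose a continuous $\theta_i:[0,1]\to[0,1]$ that equals $1$ on $[2^{-i-1},2^{-i}]$ and vanishes outside $(2^{-i-2},2^{-i+1})$. Then $\sum_i\theta_i\le3$. For $k,i\ge0$ define elements of $C(T)$ by
$$b_k=\sum_n2^{-n}\min\{1,(x_n-2^k)^+\},\qquad w_{k,i}=2^k\,\theta_i\circ b_k .$$
The support of $w_{k,i}$ is a compact subset of the increasing union $\{b_k>0\}=\bigcup_n\{x_n>2^k\}$. Hence any finite sum of distinct members of the family $(w_{k,i})$ is at most $6x_n$ for large $n$, and so has norm at most $6$.

This family has no upper bound. Indeed, suppose that $\ell$ is one, and fix $n$. The compact set $\{x_n\ge2^{k+1}\}$ is empty for large $k$. On it $b_k$ is bounded away from zero, so there $2^k$ is the maximum of finitely many $w_{k,i}$. Consequently $x_n\le2e+4w$, where $w$ is a finite supremum of members of the family. Thus $x_n\le2e+4\ell$ for all $n$, a contradiction.

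Enumerate the family as $w_0,w_1,\dots$, and consider the Takagi-type series
$$f(u)=\sum_{j\ge0}2^{-j}\operatorname{dist}(2^ju_1,\mathbb Z)\,w_j .$$
It defines a $6$-Lipschitz mapping. Its slope in the first variable over the dyadic interval of length $2^{-n}$ containing $u_1$ equals $\sum_{j<n}\varepsilon_jw_j$. The signs $\varepsilon_j$ depend on $u_1$ but not on $n$.

If $f$ were order-Lipschitz at $u$ with element $\ell$, these slopes would lie in $[-\ell,\ell]$ for large $n$. Subtracting consecutive slopes would give $w_n\le2\ell$ for large $n$. The family would then have an upper bound, which is impossible. ■

We can now state the main result.

**Theorem 4.1.** *Let $Y$ be a Banach space ordered by a closed convex pointed cone $\mathcal K$, and let $m\ge1$. Assume that $Y$ satisfies $(B)$, as every reflexive space does, or that $Y$ is a Banach lattice. The following are equivalent:*

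*(i) every Lipschitz mapping $\mathbb R^m\to Y$ is order-Lipschitz at almost every point;*

*(ii) every Lipschitz mapping $\mathbb R^m\to Y$ is order-Lipschitz at some point;*

*(iii) conditions $(HL)$, $(G_m)$ and $(B)$ hold.*

*Moreover, for any $Y$ with generating $\mathcal K$, if $(HL)$ or $(G_m)$ fails, then the mappings that are order-Lipschitz at no point are residual in $\mathcal Z$.*

*Proof.* The last assertion follows from Propositions 4.1–4.3. Theorem 3.2 with $d=1$ shows that (iii) implies (i), and (i) clearly implies (ii).

Assume (ii). Applying it to $u\mapsto u_1y$ shows that every $y\in Y$ has a majorant, so $\mathcal K$ is generating. Hence $(HL)$ and $(G_m)$ hold by the last assertion. Condition $(B)$ is either assumed or follows from Proposition 4.4. ■

**Corollary 4.1.** *Let $1\le p<\infty$. Let $Y$ be an infinite-dimensional $L^p(\mu)$ with its usual cone, or the self-adjoint part of the Schatten class $S^p$ on $\ell^2$ with the positive semidefinite cone. If $p>m$, every Lipschitz mapping $\mathbb R^m\to Y$ is order-Lipschitz almost everywhere. If $p\le m$, some Lipschitz mapping is order-Lipschitz nowhere.*

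*Proof.* In both spaces $(\sum_i|y_i|^p)^{1/p}$ is a majorant of $y_1,\dots,y_N$. For $S^p$ this uses the operator monotonicity of $t^{1/p}$. Disjoint unit vectors, or mutually orthogonal rank one projections, then show that $a(N)=N^{1/p}$. So $(G_m)$ holds exactly when $p>m$.

For $p>1$ both spaces are reflexive, and $\|g^\sharp\|_{L^p}\le C_p\|g\|_{L^p}$. In $L^p(\mu)$ this follows from Doob's inequality and Fubini's theorem. In $S^p$ apply the theorem of Junge (2002) to $|g|$. It states that, for $p>1$, the conditional expectations of a positive element $x$ of a noncommutative $L^p$ space along a filtration have a common majorant of norm at most $C_p\|x\|_p$. Chebyshev's inequality and Proposition 2.1 now give $(HL)$. ■

**Remark 2.** A Banach lattice $Y$ is a UMD space if and only if $Y$ and $Y^*$ have the Hardy–Littlewood property (Bourgain, 1984; Rubio de Francia, 1986). That property implies $p$-convexity for some $p>1$ (García-Cuerva, Macías and Torrea, 1993, Theorem 2.8). By Theorem 4.1, a reflexive Banach lattice $Y$ is therefore a UMD space exactly when every Lipschitz curve in $Y$, and every Lipschitz curve in $Y^*$, is order-Lipschitz at some point.

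**Example 4.1.** For $m\ge2$, no condition in Theorem 4.1(iii) follows from the other two. The space $c_0$ fails only $(B)$, and $L^m(0,1)$ fails only $(G_m)$.

For the remaining case fix $m<p<\infty$. Consider the real functions $x$ on the set of dyadic subintervals of $[0,1)$ for which
$$\|x\|=\sup_{\mathcal A}\Big(\sum_{I\in\mathcal A}|x(I)|^p\Big)^{1/p}<\infty,$$
where $\mathcal A$ runs over families of pairwise disjoint intervals. They form a $p$-convex Banach lattice satisfying $(B)$. The mapping $f(u)(I)=|I\cap(-\infty,u_1]|$ is $1$-Lipschitz.

If $f$ were order-Lipschitz at $u$ with $u_1\in[0,1)$, we would have $\ell(J)\ge1/2$ for the sibling $J$ of every sufficiently small dyadic interval containing $u_1$. These siblings are pairwise disjoint, so $\|\ell\|=\infty$. By Theorem 4.1, this lattice fails $(HL)$.

## 5. Order stability of efficient points

Let
$$\mathcal M(u)=\{y\in\Gamma(u)\mid(\Gamma(u)-y)\cap(-\mathcal K)=\{0\}\}$$
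be the set of efficient points of $\Gamma(u)$. Inclusion (11) holds for all pairs of points of the two sets. It therefore converts norm estimates for $\mathcal M$ into order estimates.

**Theorem 5.1.** *Let $Y$ and $\Gamma$ satisfy the assumptions of Theorem 3.2. For almost every $u_0$ there is $\ell\in\mathcal K$ with the following property. Let $0<\alpha\le1$, $C>0$ and $V\subset Y$. If one of the inclusions*
$$\mathcal M(u)\cap V\subset\mathcal M(u_0)+C\|u-u_0\|^\alpha B_Y,\qquad \mathcal M(u_0)\cap V\subset\mathcal M(u)+C\|u-u_0\|^\alpha B_Y$$
*holds for all $u$ near $u_0$, then the same inclusion holds near $u_0$ with $CB_Y$ replaced by $(1+C)[-\ell,\ell]$.*

*Proof.* Apply (11) to the pairs of points given by the inclusion, and use $\|u-u_0\|\le\|u-u_0\|^\alpha$ for $\|u-u_0\|\le1$. ■

Taking $V=Y$, or a neighbourhood of an efficient point, covers the upper, lower and calmness properties. For normal $\mathcal K$ order intervals are bounded, so at almost every parameter the norm and order versions are equivalent.

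The next theorem assumes no stability of $\mathcal M$ in advance. The norm estimate in its first part is the usual argument for sharply efficient points; compare Bednarczuk (2007).

**Theorem 5.2.** *Let $Y$ and $\Gamma$ satisfy the assumptions of Theorem 3.2, and let the values of $\Gamma$ be compact. For almost every $u_0$ the following hold.*

*(i) If $y_0\in\Gamma(u_0)$ is properly efficient, in the sense that $\operatorname{cl}\operatorname{cone}(\Gamma(u_0)-y_0)\cap(-\mathcal K)=\{0\}$, then there is $\ell\in\mathcal K$ such that*
$$y_0\in\mathcal M(u)+\|u-u_0\|[-\ell,\ell]\quad\text{for all }u\text{ near }u_0.$$

*(ii) If $\Gamma(u_0)$ is a polytope, then $\mathcal M$ is locally lower order-Lipschitz at $u_0$.*

*(iii) If $\Gamma(u)=\operatorname{co}\{f_1(u),\dots,f_n(u)\}$ with Lipschitz $f_i$, then there are $\ell\in\mathcal K$ and a Borel set $S$ of density one at $u_0$ such that*
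$$\mathcal M(u)\subset\mathcal M(u_0)+\|u-u_0\|[-\ell,\ell]\quad\text{for all }u\in S.$$

*Proof.* (i) Let (11) hold at $u_0$. The cone $T=\operatorname{cl}\operatorname{cone}(\Gamma(u_0)-y_0)$ is finite-dimensional. Hence there is $c>0$ with $\operatorname{dist}(x,-\mathcal K)\ge c\|x\|$ for $x\in T$.

Put $\delta=\|u-u_0\|$, and take $y\in\Gamma(u)$ with $\|y-y_0\|\le L\delta$. There is $\eta\in\mathcal M(u)$ with $\eta\le y$. To find it, minimize over $\Gamma(u)\cap(y-\mathcal K)$ a linear functional that is strictly positive on the nonzero elements of $\mathcal K\cap\operatorname{span}\Gamma(u)$.

Take $z\in\Gamma(u_0)$ with $\|z-\eta\|\le L\delta$. Since $\eta-y\in-\mathcal K$,
$$c\|z-y_0\|\le\|(z-y_0)-(\eta-y)\|\le2L\delta .$$
So $\|\eta-y_0\|\le(1+2/c)L\delta$. Now apply (11) to $\eta$ and $y_0$.

(ii) For a polytope, the cones $\operatorname{cone}(\Gamma(u_0)-y_0)$ are closed and finite in number. If $y_0$ is efficient, convexity shows that this cone meets $-\mathcal K$ only at $0$. Thus one constant $c$ in part (i) serves for all $y_0\in\mathcal M(u_0)$.

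(iii) For $\lambda$ in the standard simplex put $y_\lambda(u)=\sum_i\lambda_if_i(u)$. If $\lambda$ and $\mu$ have the same support, then $\mu=\theta\lambda+(1-\theta)\lambda'$ for some $\theta\in(0,1)$ and some $\lambda'$ in the simplex. If $y'\in\Gamma(u)$ dominates $y_\lambda(u)$ and differs from it, then $\theta y'+(1-\theta)y_{\lambda'}(u)$ does the same for $y_\mu(u)$. Efficiency of $y_\lambda(u)$ therefore depends only on the support of $\lambda$.

Let $\pi(u)$ be the family of supports that give efficient points. For fixed $\lambda$, the set of $u$ at which $y_\lambda(u)$ is not efficient is the union over $k\ge1$ of the sets
$$\{u\mid y_\lambda(u)-y_\mu(u)\in\mathcal K\ \text{ and }\ \|y_\lambda(u)-y_\mu(u)\|\ge1/k\ \text{ for some }\mu\}.$$
These sets are closed, because the simplex is compact. Hence the finitely many level sets of $\pi$ are Borel.

Almost every $u_0$ is a density point of its level set and, by Theorem 3.2, a point where all the $f_i$ are order-Lipschitz. Let $\ell$ be the sum of the corresponding elements of $\mathcal K$. Let $S$ be the intersection of the level set with a small ball around $u_0$. For $u\in S$, each efficient point $y_\lambda(u)$ corresponds to the efficient point $y_\lambda(u_0)$, and their difference lies in $\|u-u_0\|[-\ell,\ell]$. ■

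**Remark 3.** Singletons are polytopes and coincide with their efficient sets. Hence, for the spaces covered by Theorem 4.1, conditions $(HL)$, $(G_m)$ and $(B)$ are also necessary for Theorem 5.2(ii) to hold for all $\Gamma$.

**Example 5.1.** The set $S$ in Theorem 5.2(iii) cannot be replaced by a neighbourhood. Let $Y=\mathbb R^2$ and $\mathcal K=\mathbb R^2_+$. Let $C\subset\mathbb R$ be closed, nowhere dense and of positive measure, and put
$$\Gamma(u)=\operatorname{co}\{(0,0),\,(-\operatorname{dist}(u,C),1)\}.$$
Then $\mathcal M(u)=\{(0,0)\}$ for $u\in C$, and $\mathcal M(u)=\Gamma(u)$ otherwise. So $\mathcal M$ is not upper semicontinuous at any point of $C$.

## 6. Conclusions

For reflexive ordered spaces and for Banach lattices, Theorem 4.1 determines when the gap between Lipschitz and order-Lipschitz mappings is confined to a null set of parameters. The answer depends on the number of parameters, and it does not require the cone to have interior points.

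In these spaces, Theorem 3.2 supplies the order-Lipschitz assumption of Bednarczuk (2003, Theorem 4.1) at almost every parameter for Lipschitz data of bounded finite dimension. Theorem 3.1 does so for convex data satisfying (7) in reflexive spaces. The containment assumption of her theorem must still be checked for the element $\ell$ obtained, whereas Theorem 5.2 does not use it. We have not characterized the ordered Banach spaces that fail $(B)$ and are not lattices. For them we have proved only that $(HL)$ and $(G_m)$ are necessary.
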